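# Sleeping Experts and Bandits without Stochastic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study action selection when an adaptive adversary controls both the rewards and the set of available actions, and the benchmark is the best ranking of the actions in hindsight. Known efficient no-regret algorithms need one of the two sequences to be stochastic, and the general problem is as hard as learning DNF formulas. We show that the difficulty is governed by one deterministic quantity, the *selection bias* $\Gamma$, which measures how strongly an action's reward is correlated with the absence of its competitors. We give a polynomial-time bandit algorithm with regret $\tilde{\mathcal O}(n^{3/2}\sqrt T+n^3\Gamma)$ against every adversary. It does not need to know $\Gamma$, and the guarantee holds with high probability on all time intervals at once. When $\Gamma\le T^\gamma$, the resulting exponent $\max\{1/2,\gamma\}$ is optimal among polynomial-time algorithms, unless DNF formulas are efficiently learnable. As a consequence, if availability and rewards both deviate from stochastic models, the additional regret depends only on the *product* of the two deviations. The results extend to combinatorial decisions, such as paths with unavailable edges.

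## 1 Introduction

When actions are only sometimes available, a natural benchmark is the best *action list*: a ranking whose highest available action is played on each round (Kleinberg et al., 2010). Running EXP4 (Auer et al., 2002) over all $n!$ lists gives low regret on every sequence, but takes exponential time. Kanade, McMahan and Bryan (2009) sought efficient algorithms for adversarial rewards. They obtained them by assuming that the available sets are i.i.d. and independent of the rewards. Some restriction appears necessary, since an efficient no-regret algorithm for all sequences would PAC learn DNF formulas (Kanade and Steinke, 2014).

In explaining their experiments, Kanade et al. identify what their assumption provides. It prevents an action from looking good in the company of some actions and bad in the company of others. This suggests a basic question. Is the absence of that effect enough for efficient learning, or does the learner also need the randomness?

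We prove that its absence is enough. We measure the effect on the realized sequence, and give one efficient algorithm whose regret is $\sqrt T$ plus this measure, up to factors polynomial in $n$ and $\log T$. Neither sequence has to be random, stationary or slowly varying.

**Notation and Formal Model:** There are $n\ge2$ actions and $T\ge2$ rounds. Round $t$ has two steps.

*Step 1:* An adversary, who sees the whole past, chooses a nonempty set $\mathcal A^t$ of available actions and rewards $r^t\in[0,1]^n$.

*Step 2:* The algorithm sees $\mathcal A^t$, plays an available action and collects its reward. In the *experts setting* it then sees the rewards of all available actions. In the *bandit setting* it sees only the reward of the action played.

Let $\mathcal S$ be the set of action lists, and let $\mathrm{sort}(v)$ be the list that ranks actions by decreasing $v[a]$. We write $a\in\sigma(\mathcal A^t)$ when $\sigma$ picks $a$ on round $t$.

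Our proofs also cover a combinatorial version. There, each available set has a nonempty family of feasible subsets of size at most $m\le n$, and a subset earns the sum of its rewards. Examples are matchings, and paths in a layered graph. The policy $\mathrm{sort}(v)$ calls a deterministic oracle for a feasible subset of maximum $v$-weight, and $\mathcal S$ is any class of policies containing $\mathrm{sort}(v)$ for all $v\in[0,1]^n$. Bandit feedback reveals the reward of each element played. Action lists are the case $m=1$.

For an interval $I$ of rounds and an action $a$, define:

- $c_I[a]$, the number of rounds of $I$ on which $a$ is available;
- $\mu_I[a]$, the average reward of $a$ on those rounds (zero if there are none);
- $x_I(\sigma)[a]$, the number of rounds of $I$ on which $\sigma$ picks $a$;
- $W_I(\sigma)[a]$, the total reward of $a$ on the rounds of $I$ on which $\sigma$ picks it.

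Let $g_I$ be the algorithm's total reward on $I$. The regret and the **selection bias** of $I$ are

$$\Re(I)=\max_{\sigma\in\mathcal S}\sum_a W_I(\sigma)[a]-g_I,\qquad 
\Gamma(I)=\max_{J\subseteq I,\ \sigma\in\mathcal S,\ a}\big|W_J(\sigma)[a]-x_J(\sigma)[a]\,\mu_J[a]\big|,$$

where $J$ ranges over subintervals. Put $\Gamma=\Gamma([1,T])$.

A list picks $a$ exactly when $a$ is present and the actions ranked above it are absent. So $\Gamma$ is the largest error made by valuing such rounds at $a$'s average reward. We always have $\Gamma\le T$. In the classical adversarial bandit problem $\Gamma=0$. If either availability or rewards are stochastic, then $\Gamma=\tilde{\mathcal O}(\sqrt{nT})$ with high probability (Section 3). Throughout, $\tilde{\mathcal O}$ hides a fixed power of $\log(nT/\delta)$, where $\delta$ is the failure probability.

| Reward | Availability | Bound | Polynomial time | Reference |
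|---|---|---|---|---|
| Stochastic | Adversarial | $\tilde{\mathcal O}(\sqrt{nT})$ | Yes | Kleinberg et al. (2010) |
| Adversarial | Stochastic | $\tilde{\mathcal O}((nT)^{4/5})$ | Yes | Kanade et al. (2009) |
| Adversarial | Stochastic | $\tilde{\mathcal O}(\sqrt{nT})$ | Yes | Schneider and Zimmert (2023) |
| Adversarial | Adversarial | $\tilde{\mathcal O}(n\sqrt T)$ | No | EXP4 |
| Adversarial | Adversarial | $\tilde{\mathcal O}(n^{3/2}\sqrt T+n^3\Gamma)$ | Yes | Theorem 2 |

*Table 1: Regret against action lists in the bandit setting. The first three rows compare with the expected performance of the best list.*

**Related Work:** For i.i.d. availability, the bandit bound of Kanade et al. (2009) was improved by Neu and Valko (2014) and Saha et al. (2020). Schneider and Zimmert (2023) obtained the optimal rate up to logarithms. Liu et al. (2023) treat adversarial linear rewards with i.i.d. action sets, and Buyukkalayci et al. (2026) treat stochastic linear rewards with Markovian action sets. Each of these results rests on a probabilistic model of availability.

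Gaillard et al. (2023) ask whether minimizing sleeping internal regret gives one algorithm that succeeds whenever either sequence is stochastic. Corollary 1 gives such an algorithm by a different route. For two adversarial sequences, Kale et al. (2016) extend the hardness result to combinatorial problems. Emamjomeh-Zadeh et al. (2021) give efficient algorithms that compete with a multiple of the best list's loss. We compete with the best list itself.

We use several known ideas. That sorting is optimal under any availability is Lemma 1 of Kanade et al. (2009). Our main argument is a form of be-the-leader (Kalai and Vempala, 2005). Perturbing a leader by reweighting its data appears in van Erven et al. (2014), and determinant-based phases appear in Abbasi-Yadkori et al. (2011). Hazan and Koren (2016) run exponential weights over sampled experts and leaders. Our master algorithm combines fixed share (Herbster and Warmuth, 1998), copies started on every round (Hazan and Seshadhri, 2009), and the bonuses of EXP4.P (Beygelzimer et al., 2011).

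**A Motivating Example** An algorithm designed for i.i.d. availability can fail even when $\Gamma$ is small. Consider EWSA (Kanade et al., 2009), which plays each available action with probability proportional to $\exp(\eta\cdot\text{its cumulative reward})$, where $\eta=\Theta(T^{-1/2})$.

Take two actions and $L=\lceil1/\eta\rceil$, and let unavailable actions pay zero. In a *solo block*, one action is available for $2L$ rounds and pays 1 and 0 alternately. In a *joint block*, both are available for $L$ rounds, the winner pays 1 and the other pays 0. Repeat this cycle: two solo blocks of action 2, a joint block won by 1, three solo blocks of 1, a joint block won by 2, and one solo block of 2.

Over a cycle, each action averages $1/2$ both alone and in company, so $\Gamma=\mathcal O(\sqrt T)$. Either list wins half of the joint rounds. But on every joint round the winner trails by at least $L$ in cumulative reward, so EWSA plays it with probability at most $1/(1+e)$. Its regret is linear in $T$.

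## 2 Algorithms and Analysis

Our algorithms have two levels. *Scouts* propose pools of policies, and a *master* runs exponential weights over the union of the pools.

A scout divides time into phases. It builds each pool by giving the earlier phases random weights and sorting the actions by their weighted average rewards. Since this perturbation grows with the data, $\tilde{\mathcal O}(n)$ phases suffice. Within a phase the master keeps up with the whole pool, and hence with almost every reweighted leader at the end of that phase. This bounds the *reweighted* regret. The weights have mean one, so averaging over them bounds the true regret.

Sorting has to remain nearly optimal after reweighting. Our first lemma is what makes this possible: an action's selection frequency and its reward cannot both fluctuate much.

We omit the index $[a]$ when discussing a single action. Given a reference prefix $P$ with $c_P\ge1$, define

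$$e_I(\sigma)=x_I(\sigma)-c_I\frac{x_P(\sigma)}{c_P},\qquad d_I=c_I(\mu_I-\mu_P),$$

$$\kappa_I(\sigma)=\sum_{t\in I:\,a\in\mathcal A^t}\Big(\mathbf 1[a\in\sigma(\mathcal A^t)]-\frac{x_P(\sigma)}{c_P}\Big)\big(r^t[a]-\mu_P\big).$$

All three are additive in $I$. Proofs not given in this section appear in Appendix A.

**Lemma 1.** *Let $P$ be a prefix of $[1,t]$ with $c_P\ge1$ and $c_{[1,t]}\le2c_P$, and let $\Gamma_t=\Gamma([1,t])$. For every $\sigma\in\mathcal S$ and all intervals $I,J\subseteq[1,t]$,*

$$|\kappa_I(\sigma)|\le8\Gamma_t,\qquad |e_I(\sigma)d_J|\le216\,\Gamma_tc_P.$$

*If $I$ is a prefix of $J$, then also $|e_I(\sigma)d_J|\le27\,\Gamma_tc_J$.*

**The Scout:** On every round we start one scout for each guess $G\in\{2,4,8,\dots,2^{\lceil\log_2(216T)\rceil}\}$. A scout ignores earlier rounds, so we number its rounds from 1. Its phases are $J_1,J_2,\dots$, and we abbreviate $c_{J_l}$ to $c_l$, and likewise for other quantities.

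Let $J$ be the part of the current phase played so far. For each action and each $\sigma$ in the scout's pool, the master supplies an estimate $\hat W_J(\sigma)$ and a width $b_J(\sigma)$. These change only on rounds when $\sigma$ picks the action. They are *valid* if $|\hat W_J(\sigma)-W_J(\sigma)|\le b_J(\sigma)$.

For each action the scout stores:

- a reference prefix $P$, initially empty;
- a scale $M$, initially 1, which tracks the largest $|e_I(\sigma)|$ discovered;
- an upper estimate $u$ of $\mu_P$, initially 1;
- an upper estimate $U_l$ of $\mu_l$ for each finished phase $l$.

Write $\beta=Gc_P/M$. Collecting all actions, phase $l$ is summarized by the vector $z_l=(c_lU_l,\ c_l)\in\mathbb R^{2n}$. For $(S,C)\in\mathbb R^{2n}$, let $\mathrm{lead}(S,C)=\mathrm{sort}(v)$, where $v[a]$ is $S[a]/\max\{C[a],1\}$ clipped to $[0,1]$. Write $\|z\|_{V^{-1}}^2=z^\top V^{-1}z$. For a sufficiently large absolute constant $c_0$, set

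$$\theta=\big(8\ln(4(T+2n))\big)^{-1/2},\qquad K=\big\lceil c_0\,nT^3\big(nT\ln(nT)+\ln(1/\delta)\big)\big\rceil .$$

---

**At the start of phase $k$:**

1. Let $V=\mathrm{Id}+\sum_{l<k}z_lz_l^\top$. The pool consists of $\mathrm{lead}(Z)$ for $K$ independent draws $Z\sim\mathcal N(\sum_{l<k}z_l,\ \theta^2V)$. For each action set $\mathrm{hi}=\mathrm{lo}=0$ and $U=1$.

**After each round $t$ of the phase:**

2. For each available action, make the following updates. Here $\sigma$ ranges over the pool, with $x_J(\sigma)>0$ in the first two lines, and $J'$ ranges over prefixes of $J$. If $c_P=0$, take $\rho=\infty$.

$$\begin{aligned}
\mathrm{hi}&\leftarrow\min\Big\{\mathrm{hi}+1,\ \min_\sigma \tfrac{c_J}{x_J(\sigma)}\big(\hat W_J(\sigma)+b_J(\sigma)+G\big)\Big\},\\
\mathrm{lo}&\leftarrow\max\Big\{\mathrm{lo},\ \max_\sigma \tfrac{c_J}{x_J(\sigma)}\big(\hat W_J(\sigma)-b_J(\sigma)-G\big)\Big\},\\
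\rho&\leftarrow G\big/\max\big\{Mc_J/c_P,\ \max_{\sigma,J'}|e_{J'}(\sigma)|\big\},\\
U&\leftarrow\min\{1,\ u+\rho,\ (2\,\mathrm{hi}-\mathrm{lo})/c_J\}.
\end{aligned}$$

3. Test each action for three *alarms*.
   - (A1) The action is available and $c_{[1,t]}\in\{1,2,4,\dots\}$.
   - (A2) $c_P\ge1$, and $|e_I(\sigma)|\ge2M$ for some $\sigma$ in the pool and some interval $I\subseteq[1,t]$.
   - (A3) $c_J\ge1$ and $U<u-3\rho$.
4. If there is an alarm, or if $\|(c_JU,c_J)\|_{V^{-1}}>\theta$, end the phase and record $U_k=U$ for every action.
5. *Revise* each action that raised an alarm. Apply the first rule that is relevant:
   - for (A1), set $P\leftarrow[1,t]$, $M\leftarrow1$ and $u\leftarrow1$;
   - for (A2), set $M\leftarrow2M$;
   - for (A3), set $u\leftarrow\mathrm{hi}/c_J+\rho$.

   Then, using the new $\beta$ and the phases $l\le k$ with $c_l>0$, set $u\leftarrow\min\{u,\min_l(U_l+\beta/c_l)\}$, and afterwards set each $U_l\leftarrow\min\{U_l,\ u+\beta/c_l\}$.

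*Figure 1: The scout with guess $G$.*

---

The numbers $\mathrm{lo}$ and $\mathrm{hi}$ bracket the action's total reward in the phase. The alarms and revisions keep the optimistic estimates $U_l$ about as flat as Lemma 1 forces the true averages to be.

Call a scout *sound on $[1,t]$* if $G\ge216\,\Gamma([1,t])$ and all estimates it receives through round $t$ are valid. The next two lemmas concern those rounds.

**Lemma 2.** *A sound scout satisfies the following for every action.*

*(a) At the start of each phase, $\mu_P\le u\le1$. Each finished phase has $\mu_l\le U_l\le1$ and $c_l|U_l-u|\le3\beta$.*

*(b) After step 2, $\mu_J\le U\le1$, and $x_J(\sigma)U\le\hat W_J(\sigma)+3b_J(\sigma)+3G$ for every $\sigma$ in the pool.*

*(c) Step 2 increases $c_JU$ by at most 2 if the action is available, and otherwise leaves it unchanged.*

**Lemma 3.** *A sound scout has at most $N$ phases, where $N=\mathcal O(n\log^4(nT))$.*

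For a sequence of available sets, let $\chi(\sigma)\in\{0,1\}^{nT}$ list the indicators $\mathbf 1[a\in\sigma(\mathcal A^t)]$. Both $x_I(\sigma)$ and $e_I(\sigma)$ are linear in $\chi(\sigma)$.

**Lemma 4.** *With probability at least $1-\delta/2$, every pool drawn by every scout is* representative *in the following sense. Take any sequence of available sets, any system of at most $3nT$ linear inequalities in $\chi(\sigma)$ that the whole pool satisfies, and any $h$ with $\|h\|_{V^{-1}}\le3\theta/2$. If $Z$ is a fresh draw from the Gaussian that generated the pool, then $\mathrm{lead}(Z+h)$ violates the system with probability at most $e^{9/8}/T$.*

We measure the master's performance in phase $k$ by

$$\xi_k=\max_{\sigma,J}\Big\{\sum_a\big(\hat W_J(\sigma)[a]+3b_J(\sigma)[a]\big)-g_J\Big\},$$

where $\sigma$ ranges over the pool and $J$ over prefixes of $J_k$. The empty prefix is included, so valid estimates give $\xi_k\ge0$. The next lemma is the core of the analysis.

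**Lemma 5.** *If a scout is sound on $[1,t]$ and its pools are representative, then*

$$\Re([1,t])\le\tfrac32\sum_k\xi_k+\mathcal O(nN^2G\log T).$$

*Proof.* Fix the entire run, and cut the last phase off after step 2 of round $t$. For the analysis only, draw independent weights $w_k\sim\mathcal N(1,\theta^2)$ and a vector $\zeta\sim\mathcal N(0,\theta^2\mathrm{Id})$ in $\mathbb R^{2n}$. Let $\mathcal E$ be the event that all $|w_k-1|$ and all $|\zeta_i|$ are at most $1/2$. The choice of $\theta$ gives $\Pr(\mathcal E)\ge1/2$, and symmetry gives $\mathbb E[w_k\mid\mathcal E]=1$. We work on $\mathcal E$.

At any moment, sum over the finished phases and the played part of the current phase to define

$$X(\sigma)=\sum_lw_lx_l(\sigma),\quad C=\sum_lw_lc_l,\quad S=\sum_lw_lc_lU_l,\quad \Phi=\max_{\sigma\in\mathcal S}X(\sigma)\cdot v.$$

Here $v=S/C$ coordinatewise, with $0/0=0$. Note that $0\le X(\sigma)\le C$ and $v\in[0,1]^n$. Initially $\Phi=0$. We follow $\Phi$ through phase $k$.

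*All rounds of the phase except the last.* Let $J$ be this interval, and suppose it is nonempty. Unprimed $X,C,S,v,\Phi$ refer to its start, and primed ones to its end. The values $U$ and $\rho$ are taken at its end. The phase continued after $J$, so no alarm was raised, and $z=(c_JU,c_J)$ has $\|z\|_{V^{-1}}\le\theta$.

By Lemma 2(b), the definition of $\rho$, and the absence of (A2), every $\sigma$ in the pool satisfies

$$x_J(\sigma)\cdot U\le g_J+\xi_k+3nG \tag{1}$$

and, for every action with $c_J\ge1$,

$$|e_J(\sigma)|\le\min\{2M,\ G/\rho\},\qquad |e_l(\sigma)|\le2M\quad(l<k). \tag{2}$$

Such actions have $c_P\ge1$, since (A1) was not raised. Together, (1) and (2) are at most $3nT$ linear inequalities in $\chi(\sigma)$.

Without conditioning on $\mathcal E$, the vector $(S,C)+\zeta$ has exactly the Gaussian law that generated the pool, and it is independent of $w_k$. Moreover $(S',C')=(S,C)+w_kz$. So by representativeness, the policy

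$$\sigma_k=\mathrm{lead}\big((S',C')+\zeta\big)$$

violates (1) or (2) with probability at most $2e^{9/8}/T\le7/T$ given $\mathcal E$. Suppose for now that it satisfies them.

Write $\sigma_k=\mathrm{sort}(\tilde v)$. In each coordinate, $C'|\tilde v-v'|\le2$. This is immediate if $C'\le2$, and otherwise $|\tilde v-v'|\le1/(C'-1/2)$. Since $\mathrm{sort}(\tilde v)$ has maximum $\tilde v$-weight on every round, it maximizes $X'(\sigma)\cdot\tilde v$. Hence

$$\Phi'-\Phi\le4n+X'(\sigma_k)\cdot v'-X(\sigma_k)\cdot v. \tag{3}$$

Actions with $c_J=0$ contribute nothing to the difference on the right. For any other action, evaluate $X$, $x$ and $e$ at $\sigma_k$. Direct calculation gives

$$X'v'-Xv=w_kx_JU-\frac{w_kC}{C+w_kc_J}\Big(x_J-\frac{c_JX}{C}\Big)(U-v). \tag{4}$$

We bound the last two factors. The prefix $P$ is a union of finished phases, so $C\ge c_P/2$. Using (2) and $Mc_J/c_P\le G/\rho$,

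$$\Big|x_J-\frac{c_JX}{C}\Big|=\Big|e_J-\frac{c_J}{C}\sum_{l<k}w_le_l\Big|\le\min\Big\{\frac{7NG}{\rho},\ 2M+\frac{6NMc_J}{c_P}\Big\}.$$

The absence of (A3) gives $|U-u|\le3\rho$, and Lemma 2(a) gives $|u-v|\le9NG/M$. Pair the first of these with the first term of the minimum, and the second with the second. This yields

$$\Big|x_J-\frac{c_JX}{C}\Big|\,|U-v|\le39NG+54N^2G\,\frac{c_J}{c_P}. \tag{5}$$

For a fixed action, the ratios $c_J/c_P$ sum to at most 1 over phases sharing the same $P$. There are at most $1+\log_2T$ nonempty values of $P$. Thus (5), summed over all phases and actions, is $\mathcal O(nN^2G\log T)$.

*The last round and the revisions.* On the last round, each available action has $C$ increase by $w_k$, $X(\sigma)$ by at most $w_k$, and $S$ by at most $2w_k$, by Lemma 2(c). Since $X(\sigma)\le C$ and $v\le1$, its term in $X(\sigma)\cdot v$ increases by at most $3w_k$. So $\Phi$ increases by at most $5n$. Revisions only lower $S$, and cannot increase $\Phi$.

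Now sum over phases, using (1), (3), (4), (5) and $g_J\le g_{J_k}$. With probability at least $1-7N/T$ given $\mathcal E$, the final potential satisfies

$$\Phi\le\sum_kw_kg_{J_k}+\tfrac32\sum_k\xi_k+\mathcal O(nN^2G\log T). \tag{6}$$

*The comparator.* Let $\sigma^*$ be the best policy on $[1,t]$. Consider an action available at least once, and put $R=\sum_kw_kc_k\mu_k$. By Lemma 2, $R\le S$. Take $[1,t]$ itself as the reference prefix $P$, and evaluate everything at $\sigma^*$. Expanding the definitions and applying Lemma 1,

$$\sum_kw_kW_k-\frac{XR}{C}=\sum_kw_k\kappa_k-\frac{(\sum_kw_ke_k)(\sum_kw_kd_k)}{C}\le12N\Gamma_t+\tfrac92N^2G\le5N^2G.$$

Therefore $\Phi\ge\sum_kw_k\sum_aW_k(\sigma^*)[a]-5nN^2G$. Combining this with (6),

$$\sum_kw_k\Big(\sum_aW_k(\sigma^*)[a]-g_{J_k}\Big)\le\tfrac32\sum_k\xi_k+\mathcal O(nN^2G\log T).$$

On $\mathcal E$ the left side never exceeds $\frac32mT$, so the exceptional event adds only $\mathcal O(mN)$ to its conditional expectation. That conditional expectation is exactly $\Re([1,t])$. □

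**The Master:** Let $\mathcal P^t$ be the union of all pools in use on round $t$. Its size is at most $B=KT\lceil\log_2(216T)\rceil$. Figure 2 gives the master for the experts setting.

---

Parameter $\eta>0$. Set $\tilde q^1=0$. For $t=1,\dots,T$:

1. Let $q^t$ be the distribution on $\mathcal P^t$ proportional to $\tilde q^t(\sigma)+1/(TB)$.
2. Draw $\sigma\sim q^t$ and play $\sigma(\mathcal A^t)$.
3. Let $y^t[a]=r^t[a]$ for available $a$. Give the scouts $\hat W=W$ and $b=0$.
4. Let $y^t(\sigma)=\sum_{a\in\sigma(\mathcal A^t)}y^t[a]$. Let $\tilde q^{t+1}$ be the distribution proportional to $q^t(\sigma)e^{\eta y^t(\sigma)}$, extended by zero outside $\mathcal P^t$.

*Figure 2: Algorithm PRL (Pooled Reweighted Leaders).*

---

Each round uses $\mathrm{poly}(n,T,\log(1/\delta))$ arithmetic operations, random samples and calls to $\mathrm{sort}$. A scout with a wrong guess may change its pool on every round. This is harmless, because the next lemma depends on the pools only through $B$.

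**Lemma 6.** *Suppose that $0\le\eta y^t(\cdot)\le1$ on $\mathcal P^t$ for every $t$. If $\sigma\in\mathcal P^t$ throughout an interval $J$, then*

$$\sum_{t\in J}y^t(\sigma)\le\frac{1+\ln(TB)}{\eta}+\sum_{t\in J}\mathbb E_{\tau\sim q^t}\big[y^t(\tau)+\eta\,y^t(\tau)^2\big].$$

**Theorem 1.** *In the experts setting, run PRL with $\eta=m^{-1}\sqrt{n/T}$. Against any adaptive adversary, with probability at least $1-\delta$, every interval $I$ satisfies*

$$\Re(I)=\tilde{\mathcal O}\big(m\sqrt{nT}+n^3(1+\Gamma(I))\big).$$

*Proof.* The claim is trivial if $T<n$, so assume $\eta m\le1$. By Azuma's inequality, with probability at least $1-\delta/2$, every interval $J$ satisfies

$$\sum_{t\in J}\mathbb E_{\tau\sim q^t}[y^t(\tau)]-g_J\le m\sqrt{2|J|\ln(2T^2/\delta)}.$$

Intersect this event with that of Lemma 4. Given $I$, take the scout that starts on the first round of $I$ and has the smallest guess $G\ge216\,\Gamma(I)$. It is sound on $I$, and $G=\mathcal O(1+\Gamma(I))$. By Lemma 6,

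$$\xi_k\le\frac{1+\ln(TB)}{\eta}+\eta m^2|J_k|+m\sqrt{2|J_k|\ln(2T^2/\delta)}.$$

There are $\tilde{\mathcal O}(n)$ phases, so $\sum_k\xi_k=\tilde{\mathcal O}(m\sqrt{nT})$. Lemma 5 completes the proof. □

**Bandit Setting:** The scouts stay the same, and only steps 2 and 3 of the master change. Set $\lambda=\sqrt{n/(mT)}$ and $\eta=\lambda/(2m)$. If $\lambda n>1/2$, then $mT<2n^{3/2}\sqrt{mT}$, and arbitrary play satisfies Theorem 2 below. We therefore assume $\lambda n\le1/2$.

---

2′. Let $\mathcal B^t=\bigcup_{\sigma\in\mathcal P^t}\sigma(\mathcal A^t)$. For each $a\in\mathcal B^t$, assign probability $\lambda$ to some policy in $\mathcal P^t$ that picks $a$. Distribute the remaining probability according to $q^t$. Play a policy drawn from this mixture, and let $p^t[a]$ be the probability that $a$ is played.

3′. For $a\in\mathcal B^t$, let

$$\hat r^t[a]=\frac{r^t[a]\,\mathbf 1[a\text{ is played}]}{p^t[a]},\qquad y^t[a]=\hat r^t[a]+\frac{3\lambda}{p^t[a]},$$

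and let $y^t[a]=0$ for other $a$. With $\Lambda=\ln(4nT(B+1)/\delta)$, give the scouts

$$\hat W_J(\sigma)[a]=\sum_{t\in J:\,a\in\sigma(\mathcal A^t)}\hat r^t[a],\qquad b_J(\sigma)[a]=\frac\Lambda\lambda+\sum_{t\in J:\,a\in\sigma(\mathcal A^t)}\frac{\lambda}{p^t[a]}.$$

*Figure 3: Algorithm BPRL (Bandit PRL).*

---

**Lemma 7.** *With probability at least $1-\delta/2$, all estimates supplied by BPRL are valid, and every phase of every scout has $\xi_k=\mathcal O(n\Lambda/\lambda+\lambda nm|J_k|)$.*

Our main result follows.

**Theorem 2.** *In the bandit setting, BPRL runs in polynomial time. Against any adaptive adversary, with probability at least $1-\delta$, every interval $I$ satisfies*

$$\Re(I)=\tilde{\mathcal O}\big(n^{3/2}\sqrt{mT}+n^3\,\Gamma(I)\big).$$

*Proof.* Work on the events of Lemmas 4 and 7, and choose a scout for $I$ as in Theorem 1. By Lemmas 3 and 7,

$$\sum_k\xi_k=\tilde{\mathcal O}(n^2/\lambda+\lambda nmT)=\tilde{\mathcal O}(n^{3/2}\sqrt{mT}).$$

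Lemma 5 adds $\tilde{\mathcal O}(n^3(1+\Gamma(I)))$. Finally, $\lambda n\le1/2$ implies $n^3\le n^{3/2}\sqrt{mT}$. □

## 3 Consequences and Limits

In this section $\mathcal S$ is the set of action lists. We first let the adversary influence both the distribution of the available set and the mean rewards.

**Corollary 1.** *Suppose there are a distribution $D$ on sets, a vector $\nu\in[0,1]^n$ and numbers $\alpha,\alpha'\in[0,1]$, all unknown to the algorithm, such that each round proceeds as follows. Based on the past, the adversary picks a distribution $D^t$ within total variation distance $\alpha$ of $D$, and a vector $\nu^t$ with $\|\nu^t-\nu\|_\infty\le\alpha'$. Then $\mathcal A^t\sim D^t$, and $r^t$ has mean $\nu^t$ given the past and $\mathcal A^t$. With probability at least $1-2\delta$, BPRL has regret*

$$\tilde{\mathcal O}\big(n^{7/2}\sqrt T+n^3\alpha\alpha'T\big).$$

*Proof.* Fix $a$ and $\sigma$. Let $\ell$ be the probability under $D$ that $\sigma$ picks $a$, given that $a$ is available (zero if undefined). Put

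$$f^t=\mathbf 1[a\in\sigma(\mathcal A^t)]-\ell\,\mathbf 1[a\in\mathcal A^t].$$

This variable has mean zero under $D$ and ranges over an interval of length one. So its conditional mean is at most $\alpha$ in absolute value. For every interval $I$,

$$W_I(\sigma)-x_I(\sigma)\mu_I=\sum_{t\in I}f^t\,(r^t[a]-\nu[a])-\Big(\sum_{t\in I}f^t\Big)(\mu_I-\nu[a]).$$

Only the set of actions ranked above $a$ matters, so there are at most $n2^nT^2$ cases. By Azuma's inequality there is $s=\mathcal O(\sqrt{T(n+\log(T/\delta))})$ such that, with probability at least $1-\delta$, all cases satisfy

$$\Big|\sum_{t\in I}f^t(r^t[a]-\nu[a])\Big|\le\alpha\alpha'T+s,\qquad\Big|\sum_{t\in I}f^t\Big|\le\alpha T+s,\qquad c_I|\mu_I-\nu[a]|\le\alpha'c_I+s.$$

Since also $|\sum_{t\in I}f^t|\le c_I$, we get $\Gamma\le2\alpha\alpha'T+3s$. Now apply Theorem 2. □

The case $\alpha=0$ is the model of Kanade et al. (2009). The case $\alpha'=0$ is the stochastic-reward model of Kleinberg et al. (2010). With $\alpha=\alpha'=T^{-1/4}$, each sequence may deviate from its stochastic model by $T^{3/4}$ in total, and the regret is still of order $\sqrt T$ up to logarithms.

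We next show that both terms in our bounds are needed. For the first, take $T\ge n$, split the actions into pairs, and give each pair about $2T/n$ rounds on which only that pair is available. Let the rewards be fair coin flips. Then $\Gamma=0$, and every algorithm has expected regret $\Omega(\sqrt{T/n})$ on each pair. The total is $\Omega(\sqrt{nT})$, which matches the first term of Theorem 1. For the second term, we pad the reduction of Kanade and Steinke (2014).

**Theorem 3.** *Let $0<\gamma'<\gamma\le1$. Suppose an algorithm for the experts setting runs in time $\mathrm{poly}(n,T)$ and has expected regret at most $\mathrm{poly}(n)\,T^{\gamma'}$ on every sequence with $\Gamma\le T^\gamma$. Then DNF formulas are PAC learnable in polynomial time.*

*Proof.* Polynomial-time agnostic learning of conjunctions implies polynomial-time PAC learning of DNF formulas (Kearns et al., 1994). By complementing labels and adding negated variables, it suffices to learn monotone disjunctions agnostically.

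Use one action for each variable, and two more actions $\bot$ and $*$. On each of the first $T_0=\lfloor T^\gamma\rfloor$ rounds, draw a labelled example. Make $\bot$ and the example's true variables available. The variable actions pay the label, and $\bot$ pays its complement. On the remaining rounds only $*$ is available, and it pays zero. Then $\Gamma\le T_0$.

Playing a variable predicts 1, and playing $\bot$ predicts 0. Each monotone disjunction is realized by a list that puts exactly its variables ahead of $\bot$. Let $\mathrm{opt}$ be the least error of such a disjunction. The algorithm's state at a uniformly random round in $[1,T_0]$ is then a predictor with expected error at most $\mathrm{opt}+\mathrm{poly}(n)T^{\gamma'}/T_0$.

This is at most $\mathrm{opt}+\epsilon$ for some $T=\mathrm{poly}(n,1/\epsilon)$. By Markov's inequality, the error is at most $\mathrm{opt}+2\epsilon$ with probability $\Omega(\epsilon)$. Repetition and validation on fresh examples give an agnostic learner. □

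So, if DNF formulas are hard to learn, the best exponent of $T$ that efficient algorithms can attain on sequences with $\Gamma\le T^\gamma$ is exactly $\max\{1/2,\gamma\}$, in both feedback settings. Daniely and Shalev-Shwartz (2016) derive this hardness assumption from the hardness of refuting random $k$-SAT.

## 4 Conclusions

Efficient learning with sleeping actions does not require a stochastic model of availability or of rewards. It is enough that an action's reward be nearly uncorrelated with the absence of its competitors on the sequence that actually occurs. When there is such correlation, the regret grows linearly with it, and under a standard hardness assumption no smaller power is possible.

We have not determined the optimal dependence on $n$. When availability is known to be i.i.d., the algorithm of Schneider and Zimmert (2023) has a better bound, and our large pools make BPRL far slower. It also remains open whether a similar guarantee holds for combinatorial decisions when only the total reward is observed.

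## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

K. Buyukkalayci, O. Hanna, and C. Fragouli. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530, 2026.

A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *COLT*, 2016.

E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo, and D. Kempe. Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds. In *ALT*, 2021.

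P. Gaillard, A. Saha, and S. Dan. One arrow, two kills: A unified framework for achieving optimal regret guarantees in sleeping bandits. In *AISTATS*, 2023.

E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML*, 2009.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

S. Kale, C. Lee, and D. Pál. Hardness of online sleeping combinatorial optimization problems. In *NIPS*, 2016.

V. Kanade, H. B. McMahan, and B. Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. In *AISTATS*, 2009.

V. Kanade and T. Steinke. Learning hurdles for sleeping experts. *ACM Transactions on Computation Theory*, 6(3), 2014.

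M. J. Kearns, R. E. Schapire, and L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17, 1994.

R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80, 2010.

H. Liu, C.-Y. Wei, and J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. In *NeurIPS*, 2023.

G. Neu and M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. In *NIPS*, 2014.

A. Saha, P. Gaillard, and M. Valko. Improved sleeping bandits with stochastic action sets and adversarial rewards. In *ICML*, 2020.

J. Schneider and J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. In *NeurIPS*, 2023.

T. van Erven, W. Kotłowski, and M. K. Warmuth. Follow the leader with dropout perturbations. In *COLT*, 2014.

## A Omitted Proofs

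**Proof of Lemma 1.** Omit $\sigma$ from the notation. If $c_I=0$, then $e_I=d_I=\kappa_I=0$. Otherwise, expanding the definitions gives

$$|\kappa_I-e_Id_I/c_I|=|W_I-x_I\mu_I|\le\Gamma_t. \tag{7}$$

Since $e_P=d_P=0$, we have $|\kappa_P|\le\Gamma_t$.

First let $I$ be a prefix of $[1,t]$. We claim that $|e_Id_I|\le3\Gamma_tc_I$. Let $I'$ be the symmetric difference of $I$ and $P$, which is an interval. Then $e_{I'}d_{I'}=e_Id_I$, so we may assume $c_I,c_{I'}\ge1$.

- If $I\subseteq P$, then $\kappa_I+\kappa_{I'}=\kappa_P$. By (7), $|e_Id_I|(1/c_I+1/c_{I'})\le3\Gamma_t$.
- If $I\supseteq P$, then $\kappa_I-\kappa_{I'}=\kappa_P$. By (7), $|e_Id_I|(1/c_{I'}-1/c_I)\le3\Gamma_t$. Here $1/c_{I'}-1/c_I=c_P/(c_{I'}c_I)\ge1/c_I$, because $c_{I'}\le c_P$.

This proves the claim, and (7) now gives $|\kappa_I|\le4\Gamma_t$ for prefixes. Every interval is a difference of two prefixes. So every interval $I$ has $|\kappa_I|\le8\Gamma_t$, and by (7), $|e_Id_I|\le9\Gamma_tc_I$.

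Next let $I$ be a prefix of an interval $J$. Then

$$|e_Id_J+e_Jd_I|=|e_Id_I+e_Jd_J-e_{J\setminus I}d_{J\setminus I}|\le18\Gamma_tc_J,\qquad |e_Id_J|\,|e_Jd_I|\le(9\Gamma_tc_J)^2.$$

The smaller of $|e_Id_J|$ and $|e_Jd_I|$ is therefore at most $9\Gamma_tc_J$, and the larger is at most $27\Gamma_tc_J$.

Finally, write two arbitrary intervals as differences of prefixes of $[1,t]$. This gives $|e_Id_J|\le4\cdot27\,\Gamma_tc_{[1,t]}\le216\,\Gamma_tc_P$. □

**Proof of Lemma 2.** Let $t$ denote the current round. Whenever $c_P\ge1$, alarm (A1) ensures $c_{[1,t]}\le2c_P$, so Lemma 1 applies. In that case we claim that

$$|d_I|\le\beta\ \text{ for all intervals }I\subseteq[1,t],\qquad |\mu_J-\mu_P|\le\rho\ \text{ if }c_J\ge1. \tag{8}$$

If $M=1$, then $|d_I|\le c_I\le2c_P\le\beta$. If $M>1$, its last doubling was caused by some $|e_{I'}(\sigma)|\ge M$ under the same $P$, and Lemma 1 gives $|d_I|\le Gc_P/M=\beta$. This argument also applies just after $P$ or $M$ is changed in step 5. For the second claim, the first gives $|\mu_J-\mu_P|\cdot Mc_J/c_P\le G$. The last part of Lemma 1 gives $|\mu_J-\mu_P|\,|e_{J'}(\sigma)|\le G$ for every prefix $J'$ of $J$. This proves (8).

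We now induct over phases. Part (a) holds initially.

*Part (b).* Soundness gives $|\hat W_J(\sigma)-x_J(\sigma)\mu_J|\le b_J(\sigma)+G$. Also, $c_J\mu_J$ grows by an amount in $[0,1]$ on each round when the action is available. Hence

$$\mathrm{lo}\le c_J\mu_J\le\mathrm{hi}. \tag{9}$$

By (8), (9) and $u\ge\mu_P$, each of the three terms defining $U$ is at least $\mu_J$. If $x_J(\sigma)>0$, then

$$x_J(\sigma)U\le\frac{x_J(\sigma)}{c_J}(2\,\mathrm{hi}-\mathrm{lo})\le\hat W_J(\sigma)+3b_J(\sigma)+3G.$$

If $x_J(\sigma)=0$, the inequality holds because validity makes its right side nonnegative.

*Part (c).* We have $c_JU=\min\{c_J\min\{1,u+\rho\},\ 2\,\mathrm{hi}-\mathrm{lo}\}$. Within a phase $\rho$ never increases. So on an available round the first term grows by at most 1, and the second by at most 2.

*Part (a) for the next phase.* Suppose the action raised no alarm. Then $P$, $M$, $u$ and the old $U_l$ are unchanged. Either $c_k=0$, or $|U_k-u|\le3\rho$ and $c_k\rho\le\beta$. So (a) persists.

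Suppose instead that the action is revised. The rules for (A1) and (A2) clearly leave $\mu_P\le u\le1$. Under (A3), the minimum defining $U$ is attained by its third term. The new value $u'=\mathrm{hi}/c_J+\rho$ therefore satisfies, by (8) and (9),

$$0\le u'-\mu_P\le\frac{\mathrm{hi}-\mathrm{lo}}{c_J}+2\rho<u-u'. \tag{10}$$

So $\mu_P\le u'\le1$ here too. By (8), $|\mu_l-\mu_P|\le\beta/c_l$. Hence the last two assignments of step 5 preserve $u\ge\mu_P$ and $U_l\ge\mu_l$. After them, $c_l|U_l-u|\le\beta$ for every $l$. □

**Proof of Lemma 3.** Fix an action. Rule (A1) is applied at most $1+\log_2T$ times, and no other rule is applied before its first use. While $P$ is fixed, $M$ doubles at most $\log_2T$ times, because $|e_I(\sigma)|\le T$.

Next, $c_J\le c_P$ and $M\le T$ imply $\rho\ge2/T$. By (10), each use of rule (A3) starts with $u-\mu_P>4/T$ and at least halves this gap. While $P$ is fixed the gap never increases, so there are at most $\log_2T$ such uses. The total number of revisions over all actions is thus at most

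$$N_0=n(1+\log_2T)(1+2\log_2T).$$

We have $V\succeq\mathrm{Id}$, and each diagonal entry of $V$ is at most $1+T^2$. So $0\le\ln\det V\le2n\ln(1+T^2)$.

Recording a vector $z$ multiplies $\det V$ by $1+\|z\|^2_{V^{-1}}$. This exceeds $1+\theta^2$ if the phase ends without an alarm.

A revision changes one coordinate $j$ of the vectors $z_l$, and hence only row and column $j$ of $V$. The determinant equals the minor omitting this row and column, multiplied by $1/(V^{-1})_{jj}$. This factor lies in $[1,1+T^2]$. So a revision lowers $\ln\det V$ by at most $\ln(1+T^2)$.

The number of phases is therefore at most

$$1+N_0+\frac{(2n+N_0)\ln(1+T^2)}{\ln(1+\theta^2)}=\mathcal O(n\log^4(nT)).\qquad\square$$

**Proof of Lemma 4.** We use the $\epsilon$-net theorem (Blumer et al., 1989). For a set system of VC dimension $d$, a sample of $\mathcal O(\epsilon^{-1}(d\ln(1/\epsilon)+\ln(1/\delta')))$ i.i.d. points meets every set of measure greater than $\epsilon$, with probability at least $1-\delta'$.

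Condition on the history before a pool is drawn, and fix a sequence of available sets. Apply the theorem to the points $\chi(\mathrm{lead}(Z))$ and to open halfspaces of $\mathbb R^{nT}$, which have VC dimension $nT+1$. Take $\epsilon=1/(3nT^3)$. Our choice of $K$ permits a union bound over the at most $2^{nT}$ sequences and the at most $T^2\lceil\log_2(216T)\rceil$ pools.

On the resulting event, each inequality satisfied by a whole pool fails for $\mathrm{lead}(Z)$ with probability at most $\epsilon$. A system of at most $3nT$ such inequalities fails with probability at most $T^{-2}$.

The likelihood ratio of $Z+h$ with respect to $Z$ has second moment $\exp(\|h\|^2_{V^{-1}}/\theta^2)\le e^{9/4}$. By Cauchy–Schwarz, $\mathrm{lead}(Z+h)$ violates the system with probability at most $e^{9/8}/T$. □

**Proof of Lemma 6.** The normalizer in step 1 of Figure 2 is at most $1+1/T$. On the first round of $J$, the unnormalized weight of $\sigma$ is at least $1/(TB)$. After the last round of $J$, its weight $\tilde q(\sigma)$ is at most 1. Thus

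$$0\ge-\ln(TB)-|J|\ln(1+1/T)+\sum_{t\in J}\Big(\eta y^t(\sigma)-\ln\mathbb E_{\tau\sim q^t}\big[e^{\eta y^t(\tau)}\big]\Big).$$

Now use $e^x\le1+x+x^2$ for $|x|\le1$, and $\ln(1+x)\le x$. □

**Proof of Lemma 7.** For $a\in\mathcal B^t$ we have $p^t[a]\ge\lambda$. Condition on everything before the play on round $t$. Then $\lambda(\hat r^t[a]-r^t[a])$ has mean zero, absolute value at most 1, and second moment at most $\lambda^2/p^t[a]$.

Let $\iota^t\in\{0,1\}$ be determined before that play, and let it vanish unless $a\in\mathcal B^t$. For either sign, the exponential of

$$\sum_t\iota^t\big(\pm\lambda(\hat r^t[a]-r^t[a])-\lambda^2/p^t[a]\big)$$

is a supermartingale. By Ville's inequality, except with probability $2e^{-\Lambda}$, all intervals $J$ with a given first round satisfy

$$\Big|\sum_{t\in J}\iota^t(\hat r^t[a]-r^t[a])\Big|\le\frac\Lambda\lambda+\sum_{t\in J}\frac{\iota^t\lambda}{p^t[a]}. \tag{11}$$

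For each first round and each action, apply (11) with at most $B+1$ choices of $\iota$. For each policy $\sigma$ pooled on that round, take $\iota^t=\mathbf 1[\sigma\in\mathcal P^t,\ a\in\sigma(\mathcal A^t)]$. Also take $\iota^t=\mathbf 1[a\in\mathcal B^t]$. The total failure probability is at most $\delta/2$. The first choices show that all estimates are valid. The last gives, for every interval $J$,

$$\sum_{t\in J}y^t[a]\le5|J|+\Lambda/\lambda. \tag{12}$$

Let $q^t[a]$ be the probability that a policy drawn from $q^t$ picks $a$. Then $p^t[a]\ge(1-\lambda n)q^t[a]$. Since $\lambda\le1/4$, we have $y^t[a]\le2/p^t[a]$, and so $\eta y^t(\sigma)\le1$ on $\mathcal P^t$. Writing $g_t\le m$ for the reward collected on round $t$,

$$\mathbb E_{\tau\sim q^t}[y^t(\tau)]\le\frac{g_t+3\lambda n}{1-\lambda n}\le g_t+8\lambda nm,$$

$$\eta\,\mathbb E_{\tau\sim q^t}[y^t(\tau)^2]\le\eta m\sum_aq^t[a]\,y^t[a]^2\le2\lambda\sum_ay^t[a].$$

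Finally, $\sum_a(\hat W_J(\sigma)[a]+3b_J(\sigma)[a])=\sum_{t\in J}y^t(\sigma)+3n\Lambda/\lambda$. Lemma 6 and (12) therefore give

$$\xi_k\le\frac{3n\Lambda+2m(1+\ln(TB))}{\lambda}+18\lambda nm|J_k|+2n\Lambda=\mathcal O\Big(\frac{n\Lambda}{\lambda}+\lambda nm|J_k|\Big).\qquad\square$$
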